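# Attainable error rates and an adaptation boundary for sparse signal recovery in genome-wide association studies

Claude

*Autonomous unpublished manuscript*

## Summary

When disease-associated markers are sparse and strong, an oracle can make the expected number of misclassified markers decay as a power of the number tested. The exponent depends on the weakest effect, which is unknown. We determine which exponents one procedure can attain simultaneously over classes of heterogeneous effects with unknown sparsity, strength and variance. The answer is a necessary and sufficient condition on pairs of parameter values, which reduces to the recovery condition of Xie, Cai & Li (2011) when the two values coincide. It yields a new boundary in the sparsity–strength plane, strictly inside the region of almost exact recovery. Below this boundary, a procedure that knows neither sparsity nor strength attains the minimax risk, including its constant. Adaptation over any longer range of strengths costs a power of the number of markers, and we find that power. The upper bounds allow short-range dependence.

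*Some key words*: Adaptation; Exact recovery; Hamming loss; Heterogeneous effects; Multiple testing; Phase diagram.

## 1. Introduction

A genome-wide association study produces a score statistic for each of a large number $m$ of markers, few of which are associated with disease. A demanding goal is to make the expected number of wrongly classified markers tend to zero. How fast it can do so depends on the number of associated markers and on their effects. These are unknown, and the effects vary with allele frequency and odds ratio.

Xie et al. (2011) studied this problem when null scores are $N(0,1)$ and a proportion $m^{-\beta}$ of the scores are $N\{(2\tau\log m)^{1/2},\sigma^2\}$. Their Theorem 2 states that, for $\gamma\ge0$, the Bayes rule makes $O\{m^{-\gamma}(\log m)^{-1/2}\}$ errors on average if
$$\tau^{1/2}\ge(1+\gamma)^{1/2}+\sigma(1+\gamma-\beta)^{1/2}.\tag{1}$$
Their Theorem 3 gives a data-driven procedure with this rate when the inequality is strict. That procedure takes $\gamma$ as an input and rejects all scores above $\{2(1+\gamma)\log m\}^{1/2}$. It therefore attains the best rate only if the user already knows that rate.

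The boundary with $\gamma=0$ has since been studied for regression (Genovese et al., 2012; Ji & Jin, 2012), dependent errors (Gao & Stoev, 2020) and chi-squared statistics (Gao, 2019). For $\sigma=1$, Butucea et al. (2018) obtained sharp bounds on the minimax Hamming risk when effects are only bounded below, and gave adaptive procedures whose risk tends to zero. If the number $s$ of signals is known exactly, selecting the $s$ largest scores is minimax within a factor of two under a monotone likelihood ratio (Butucea et al., 2023). Sharp adaptive constants are available for weaker signals, where a fixed fraction is missed (Bogdan et al., 2011; Abraham et al., 2024; Ghosh, 2026).

The closest result to ours is Theorem 9 of Abraham et al. (2024), which concerns the fast minimax rates of multiple testing with $\sigma=1$. They showed that adaptation to both $\beta$ and $\tau$ is possible below the exact recovery boundary, and that over the full parameter range it entails a polynomial loss. This leaves the questions of where adaptation breaks down, how large the loss is, and which combinations of rates remain possible.

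In this paper we answer these questions for the Hamming risk. Theorem 1 characterizes all compact families of simultaneously attainable rates by a two-point version of (1). Theorem 2 shows that adaptation without any asymptotic loss extends into the exact recovery region, up to an explicit curve and no further. Theorem 3 gives the exponent of the loss beyond that curve. The obstruction comes from heterogeneity: with a common effect, the Bayes risk can be attained for every $\gamma\ge0$ with no parameter known.

## 2. Problem setup and oracle risk

Let $L=(2\log m)^{1/2}$. For $\omega=(\beta,\tau,\sigma)\in(0,1)\times(0,\infty)^2$, put $s=m^{1-\beta}$, $\mu=\tau^{1/2}L$ and $\Phi_\omega(x)=\Phi\{(x-\mu)/\sigma\}$. Here $\Phi=1-\bar\Phi$ is the standard normal distribution function, with density $\varphi$. The pairs $(\theta_i,X_i)$ $(i=1,\ldots,m)$ are independent, with
$$\theta_i\sim\text{Bernoulli}(m^{-\beta}),\qquad X_i\mid\theta_i=0\sim N(0,1),\qquad X_i\mid\theta_i=1\sim F.\tag{2}$$
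A procedure $\delta$ maps the scores to $\{0,1\}^m$. Its risk is $R(\delta,F)=\sum_i\mathrm{pr}(\delta_i\ne\theta_i)$, the expected number of false discoveries and false non-discoveries.

The model of Xie et al. (2011) is $F=\Phi_\omega$. We consider two larger classes. The class $\mathcal N(\omega)$ consists of all mixtures of the distributions $N(\mu_0,\sigma^2)$ with $\mu_0\ge\mu$. The class $\mathcal F(\omega)$ consists of all continuous distribution functions $F$ such that $F/\Phi_\omega$ is nondecreasing and at most one on $(-\infty,\mu]$.

The logarithmic derivative of $\Phi\{(x-\mu_0)/\sigma_0\}$ is $\sigma_0^{-1}h\{(\mu_0-x)/\sigma_0\}$, where $h=\varphi/\bar\Phi$ is increasing. Hence $\mathcal F(\omega)$ contains every mixture of normal distributions with means at least $\mu$ and standard deviations in $(0,\sigma]$. In particular it contains $\mathcal N(\omega)$. Both classes shrink as $\tau$ increases.

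Our upper bounds need less than independence. They hold whenever each pair has distribution (2) and the markers can be divided into $D$ groups, with independence within each group and $\log D=o(L)$. Independent linkage disequilibrium blocks of at most $D$ markers, with arbitrary dependence inside blocks, are an example. We put $K=D(\log m)^2$, with $D=1$ under independence.

For $\tau>\beta$, define $\gamma=\gamma(\omega)>\beta-1$ by equality in (1), so that
$$\tau^{1/2}=a+\sigma u,\qquad a=(1+\gamma)^{1/2},\qquad u=(1+\gamma-\beta)^{1/2}.\tag{3}$$
Then $\gamma\ge0$ exactly when $\tau\ge\tau_0=\{1+\sigma(1-\beta)^{1/2}\}^2$. Let $R^*(\omega)$ be the Bayes risk when $F=\Phi_\omega$, and let
$$t(\omega)=aL+\frac{\sigma\log\sigma}{(u+\sigma a)L}.\tag{4}$$

**Proposition 1.** *Uniformly on compact subsets of $\{\tau>\beta\}$,*
$$R^*(\omega)\sim\Big(\frac1a+\frac\sigma u\Big)\,\sigma^{-\sigma a/(u+\sigma a)}\,\frac{m^{-\gamma}}{(4\pi\log m)^{1/2}}.\tag{5}$$
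*This is also the asymptotic minimax risk over $\mathcal N(\omega)$ and over $\mathcal F(\omega)$, and it is attained by $\delta_i=\mathrm I\{X_i>t(\omega)\}$.*

Proposition 1 is only our benchmark. The rate is due to Xie et al. (2011), and the constant for $\sigma=1$ is implicit in Butucea et al. (2018).

## 3. Marker recovery at an unknown rate

### 3·1. Simultaneously attainable rates

A *target* is a pair $(\omega,g)$ with $g\ge0$. A set $\mathcal S$ of targets is *attainable* if a single sequence of procedures satisfies
$$\sup_{F\in\mathcal F(\omega)}R(\delta,F)\le m^{-g+o(1)}\quad\text{for every }(\omega,g)\in\mathcal S.\tag{6}$$

The following procedure pursues the most ambitious target that the data do not contradict, a principle going back to Lepskii (1990). Write $M(I)$ for the number of scores in an interval $I$, and put $W_\omega(x)=\exp\{-(\mu-x)_+^2/(2\sigma^2)\}$.

*Algorithm 1.* Recovery for a set $\mathcal S$ of targets.

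*Step 1.* Compute $U(x)=M(L,x]$ for $L<x\le\infty$.

*Step 2.* Retain $(\omega',g')\in\mathcal S$ if $1/2\le U(\infty)/m^{1-\beta'}\le2$ and
$$U(x)/U(y)\le2W_{\omega'}(x)/W_{\omega'}(y)\quad\text{whenever }x\le y\text{ and }U(x)\ge K.$$

*Step 3.* Let $\hat t$ be the supremum of $(1+g')^{1/2}L$ over retained targets, or $L$ if there are none. Set $\delta_i=\mathrm I(X_i>\hat t)$.

For two parameter values $\omega$ and $\omega'$, let $\xi=\xi(\omega,\omega')$ be the unique root of $\Lambda(\xi)=1-\beta$, where
$$\Lambda(x)=2\int_x^\infty\max\Big\{\frac{(\tau^{1/2}-z)_+}{\sigma^2},\frac{(\tau'^{1/2}-z)_+}{\sigma'^2}\Big\}\,\mathrm dz.\tag{7}$$
Informally, $\xi L$ is the lowest point at which nonnull scores can be seen under a distribution belonging to both classes.

**Theorem 1.** *A compact set $\mathcal S$ of targets is attainable if and only if*
$$\sigma^2g+(\tau^{1/2}-\xi)_+^2\le\{\tau^{1/2}-(1+g')^{1/2}\}_+^2\tag{8}$$
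*for every ordered pair $(\omega,g),(\omega',g')\in\mathcal S$ with $\beta=\beta'$. In that case Algorithm 1 satisfies (6) uniformly over $\mathcal S$.*

If the two targets coincide, then $\xi=\tau^{1/2}-\sigma(1-\beta)^{1/2}$ and (8) is condition (1) with $\gamma=g$. The theorem shows that every further obstruction involves just two targets, and that targets of different sparsity never conflict. Necessity holds among all procedures, whether or not they use thresholds.

### 3·2. Illustration

If $\sigma=\sigma'$, $\tau\le\tau'$ and $g>0$, condition (8) becomes
$$\tau^{1/2}\ge(1+g')^{1/2}+\big[\sigma^2g+\{\sigma(1-\beta)^{1/2}-(\tau'^{1/2}-\tau^{1/2})\}_+^2\big]^{1/2}.$$
The first term is the threshold demanded by the stronger class. The second is the distance needed to keep above that threshold any weaker markers concealed among the strong ones.

For example, take $\beta=3/4$, $\sigma=1$, $\tau=4$ and $\tau'=9$. To two decimals the oracle exponents are 0·41 and 1·64, and a common procedure must also obey $g^{1/2}+(1+g')^{1/2}\le2$. Insisting on the first exponent lowers the second to 0·85. Insisting on the second lowers the first to 0·14.

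No such conflict arises if all effects are known to be equal. Define $\hat\omega$ by taking $\hat s=U(\infty)$, and taking $\hat\mu$ and $\hat\mu+\hat\sigma$ to be the $1/2$ and $\Phi(1)$ sample quantiles of the scores exceeding $L$. Here and below, the threshold $L$ is used if an estimate falls outside the domain of (4).

**Proposition 2.** *The rule $\delta_i=\mathrm I\{X_i>t(\hat\omega)\}$ satisfies $R(\delta,\Phi_\omega)\le\{1+o(1)\}R^*(\omega)$ uniformly on compact subsets of $\{\tau\ge\tau_0\}$.*

Thus, in the model of Xie et al. (2011), neither the input $\gamma$ nor strict inequality in (1) is needed.

## 4. A procedure attaining the oracle risk

### 4·1. The adaptation boundary

We return to heterogeneous effects and ask how far the risk (5) can be attained with $\beta$ and $\tau$ unknown. In this section $\sigma$ is known. For $d\ge0$, let
$$T_d=T_d(\beta)=\min_{g\ge0}\big\{(1+g+d)^{1/2}+\sigma(1+g+d-\beta)^{1/2}-\sigma g^{1/2}\big\}.\tag{9}$$
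The expression in braces exceeds $(1+g+d)^{1/2}$ and has derivative $-\infty$ at zero, so the minimum is attained at some $g>0$. Write $T=T_0$, so that $1<T<\tau_0^{1/2}$, and define
$$\gamma^*=T^2-1,\qquad\tau^*=\{T+\sigma(T^2-\beta)^{1/2}\}^2.\tag{10}$$
Then $\tau^*>\tau_0$, and $\gamma^*$ is the oracle exponent at $\tau^*$.

The next procedure fits a normal tail at the first point where nonnull scores clearly outnumber null ones, and caps the resulting threshold.

*Algorithm 2.* Recovery with unknown sparsity and strength.

*Step 1.* Put $k(y)=K\{1+m\bar\Phi(y-1)\}$. Let $\hat y$ be the smaller of $(1+\sigma)^2L$ and $\inf\{y:M(y-1,y]\ge k(y)\}$.

*Step 2.* Put $\hat s=M(\hat y,\infty)$ and $\hat\mu=\hat y+\sigma\bar\Phi^{-1}\{k(\hat y)/\hat s\}$. Define $\hat\omega=(\hat\beta,\hat\tau,\sigma)$ by $\hat s=m^{1-\hat\beta}$ and $\hat\mu=\hat\tau^{1/2}L$.

*Step 3.* Set $\hat\delta_i=\mathrm I(X_i>\hat t)$, where $\hat t=\min\{t(\hat\omega),\,T(\hat\beta)L-L^{1/2}\}$.

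**Theorem 2.** (a) *Uniformly on compact subsets of $\{(\beta,\tau):\beta<\tau<\tau^*\}$, Algorithm 2 satisfies*
$$\sup_{F\in\mathcal F(\omega)}R(\hat\delta,F)\le\{1+o(1)\}R^*(\omega).$$
*For $\tau\ge\tau^*$, its maximum risk is at most $m^{-\gamma^*+o(1)}$.*

(b) *Fix $\beta$ and $\sigma$. Suppose that a procedure $\delta$ has maximum risk at most $m^{-\gamma(\omega)+o(1)}$ over $\mathcal N(\omega)$ for every $\tau\in(\tau_0,\tau^*)$. Then $R(\delta,\Phi_\omega)\ge m^{-\gamma^*+o(1)}$ for every $\tau\ge\tau^*$.*

The curve $\tau=\tau^*$ therefore divides the region of almost exact recovery in two. Algorithm 2 has exponent $\min(\gamma,\gamma^*)$. No procedure, even one that knows $\beta$, can raise this exponent at one value of $\tau$ without lowering it at another.

### 4·2. The price of adaptation beyond the boundary

Fix $\beta$, $\sigma$ and $\tau_1\ge\tau_0$, and let $\gamma_1=\gamma(\beta,\tau_1,\sigma)$. Put $\Delta=0$ if $\tau_1\le\tau^*$. Otherwise let $\Delta>0$ solve
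$$T_\Delta^2+\Delta=1+\gamma_1.$$
The root exists and is unique because $T_d$ is continuous and increasing in $d$.

**Theorem 3.** *With $\mathcal C$ equal to either $\mathcal N$ or $\mathcal F$,*
$$\inf_\delta\ \sup_{\tau_0\le\tau\le\tau_1}\ \sup_{F\in\mathcal C(\omega)}\frac{R(\delta,F)}{R^*(\omega)}=m^{\Delta+o(1)}.$$

### 4·3. Illustration of sample sizes

In a case-control study of size $n$, the weakest score has mean $\mu=n^{1/2}\mu_1$, where $\mu_1$ depends on the odds ratio, allele frequency and case proportion (Xie et al., 2011, § 2). In model (2), almost exact recovery begins at $n_0=2\tau_0\log m/\mu_1^2$. Theorem 2 identifies a second sample size, $n^*=2\tau^*\log m/\mu_1^2$. Up to $n^*$, the full benefit of additional subjects is asymptotically available without knowledge of $\mu_1$.

Table 1 evaluates (10). A study with 100 associated markers among 500 000 has $\beta$ close to 0·65, so $n^*$ is about two and a half times $n_0$.

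Table 1. *The recovery and adaptation boundaries for $\sigma=1$*

| $\beta$ | $\tau_0$ | $\tau^*$ | $\gamma^*$ | $n^*/n_0$ |
|---|---|---|---|---|
| 0·50 | 2·91 | 7·8 | 1·20 | 2·7 |
| 0·65 | 2·53 | 6·4 | 0·93 | 2·5 |
| 0·80 | 2·09 | 4·8 | 0·63 | 2·3 |
| 0·90 | 1·73 | 3·5 | 0·39 | 2·0 |

## 5. Discussion

That adaptation must fail somewhere was discovered by Abraham et al. (2024). Their exponent $\kappa$ is our $\gamma+1-\beta$, so their region of simultaneous adaptation, $\kappa<1-\beta$, is $\tau<\tau_0$. Theorem 2 replaces $\tau_0$ by the sharp limit $\tau^*$ and gives the exact constant of the Hamming risk throughout.

They use a fixed support and effects of either sign, and neither feature moves the boundary. Our upper bounds use only Lemma 1 below and averages of marginal distributions, so they cover a fixed support, with $F$ the average nonnull distribution. The lower bound (A9) also holds for a fixed support whose size is known only to within one. In the proof of Lemma 2, add one weak marker at position $i$, which leaves the law of the other scores unchanged. For effects of either sign, apply the algorithms to $|X_i|$. A folded normal distribution function is the unfolded one multiplied by a nondecreasing factor at most one, so it remains in $\mathcal F(\omega)$. The null tail doubles, which changes only the constants in (4) and (5).

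Some questions remain. For the smaller classes $\mathcal N(\omega)$, condition (8) is sufficient, and Theorems 2 and 3 are sharp, but we do not claim that (8) is necessary for every set of targets. At $\tau_1=\tau^*$ we show that the price is $m^{o(1)}$ without finding its order. Finally, the results are asymptotic and take the normal null distribution as exact. The value of $K$ was chosen for the proofs and would need calibration in a study with only a hundred associated markers.

## Appendix

Write $r=\tau^{1/2}$, $b=1-\beta$ and $H=sF$, with $r_0$, $r_1$, $r^*$ and $r'$ defined similarly. Inequalities are asserted for all large $m$. Since $h(z)\ge z$, the ratio $\Phi_\omega/W_\omega$ is nondecreasing on $(-\infty,\mu]$. Thus, for $F\in\mathcal F(\omega)$,
$$H(x)\le H(y)\,W_\omega(x)/W_\omega(y)\qquad(x\le y\le\infty).\tag{A1}$$

*Proof of Proposition 1.* Let $t=t(\omega)$ and $c_m=(2\pi)^{-1/2}\sigma^{-\sigma a/(u+\sigma a)}m^{-\gamma}$, and let $\varphi_\omega$ be the density of $\Phi_\omega$. Substitution gives $m\varphi(t)\sim c_m\sim s\varphi_\omega(t)$. By Mills' ratio,
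$$m\bar\Phi(t)\sim c_m/(aL),\qquad s\Phi_\omega(t)\sim\sigma c_m/(uL).\tag{A2}$$
These relations persist if $t$ is changed by $o(1/L)$. Since $F(t)\le\Phi_\omega(t)$ on $\mathcal F(\omega)$, they give the upper bound.

The Bayes risk is $\int\min\{(m-s)\varphi,s\varphi_\omega\}$. On $[0,\mu]$ the ratio $s\varphi_\omega/\{(m-s)\varphi\}$ is increasing, and at $t$ it is $1+o(1)$. Hence
$$R^*(\omega)\ge\{1-o(1)\}\big[s\{\Phi_\omega(t)-\Phi_\omega(0)\}+m\{\bar\Phi(t)-\bar\Phi(\mu)\}\big].$$
The two subtracted terms are negligible compared with (A2). □

We need two standard tools. The first treats dependence as in Janson (2004). Let $\nu(I)=E\{M(I)\}$ and $\eta=(\log m)^{-1/4}$.

**Lemma 1.** *There is an event $\mathcal E$, with $\mathrm{pr}(\mathcal E^c)\le2m^2\exp\{-(\log m)^{3/2}/16\}$, on which*
$$|M(I)-\nu(I)|\le\eta[K\max\{\nu(I),K\}]^{1/2}$$
*for all intervals $I$. In particular, on $\mathcal E$, $M(I)\sim\nu(I)$ uniformly over intervals for which either quantity is at least $K$.*

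*Proof.* Fix $I$ and put $V=\max\{\nu(I),K\}$. Hölder's inequality over the $D$ groups gives, for $D|\lambda|\le1$,
$$E\big[e^{\lambda\{M(I)-\nu(I)\}}\big]\le\exp\{\nu(I)(e^{D\lambda}-1-D\lambda)/D\}\le\exp(D\lambda^2V).$$
Take $\lambda=\pm\eta(K/V)^{1/2}/(4D)$. A deviation larger than $\eta(KV)^{1/2}/2$ then has probability at most $2\exp\{-\eta^2K/(16D)\}$. Divide the line into $m$ cells of $\nu$-measure one, and apply this bound to the at most $m^2$ unions of consecutive cells. Every interval lies between two such unions, the inner one possibly empty, whose measures differ by at most two. The result follows because $\eta K\to\infty$. □

Suppose that $\hat t\ge t_0$ and $H(\hat t)\le q$ on $\mathcal E$, where $t_0$ and $q$ are nonrandom. Since $F(X_i)$ is uniform given $\theta_i=1$, the rule with threshold $\hat t$ satisfies
$$R(\delta,F)\le m\bar\Phi(t_0)+q+m\,\mathrm{pr}(\mathcal E^c).\tag{A3}$$
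The last term is smaller than every power of $m$.

The second tool is a two-point bound, in the spirit of Brown & Low (1996).

**Lemma 2.** *Let $F$ have density $f$, and let $G$ be within total variation distance $1/(2s)$ of $F$. For every procedure $\delta$ and interval $A$ of length one,*
$$R(\delta,G)\ge\tfrac14(m-s)\inf_A\varphi\qquad\text{or}\qquad R(\delta,F)\ge\tfrac14s\inf_Af.$$

*Proof.* Let $p_i^F(x)$ be the probability that $\delta_i=1$ when $X_i$ is set to $x$ and the other scores follow (2). Define $p_i^G$ likewise. The two laws of the other scores are within distance $(m-1)m^{-\beta}/(2s)\le1/2$, so $p_i^G+(1-p_i^F)\ge1/2$. One of $\sum_i\int_Ap_i^G$ and $\sum_i\int_A(1-p_i^F)$ is therefore at least $m/4$. Count false discoveries in $A$ in the first case, and false non-discoveries in $A$ in the second. □

*Proof of Theorem 1.* Put
$$Q=\sigma^{-2}\big[\{r-(1+g')^{1/2}\}_+^2-(r-\xi)_+^2\big],$$
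so that (8) reads $g\le Q$.

*Necessity.* Suppose that $\delta$ satisfies (6). No target has $\tau\le\beta$, because its class would contain some $\Phi_{\tilde\omega}$ with $\gamma(\tilde\omega)<0$. Proposition 1 then gives $g\le\gamma(\omega)$ for every target. For two targets with the same $\beta$, it follows that
$$(1+g')^{1/2}\le r'-\sigma'b^{1/2}\le\xi.$$

Let $\lambda_\omega=\varphi_\omega/\Phi_\omega$ and
$$G(x)=\exp\Big[-\int_x^\infty\max\{\lambda_\omega(z),\lambda_{\omega'}(z)\}\,\mathrm dz\Big].$$
Both $G/\Phi_\omega$ and $G/\Phi_{\omega'}$ are nondecreasing with limit one, so $G\in\mathcal F(\omega)\cap\mathcal F(\omega')$. We have $0\le h(z)-z_+\le1$, and $h$ is integrable on $(-\infty,0)$. Hence $G(xL)=m^{-\Lambda(x)+o(1)}$ for fixed $x$, and the point $y$ defined by $sG(y)=1/2$ satisfies $y/L\to\xi$.

Let $F=G$ on $[y,\infty)$ and $F=G(y)\Phi_\omega/\Phi_\omega(y)$ on $(-\infty,y]$. Then $F\in\mathcal F(\omega)$, and its distance from $G$ is at most $1/(2s)$. Fix $0<x<\min\{r,(1+g')^{1/2}\}$. The interval $A=[xL,xL+1]$ lies below $y$, and
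$$(m-s)\inf_A\varphi=m^{1-x^2+o(1)},\qquad s\inf_Af=m^{-\{(r-x)^2-(r-\xi)_+^2\}/\sigma^2+o(1)}.$$
Since $1-x^2>-g'$, the first alternative in Lemma 2 contradicts (6) for $(\omega',g')$. The second gives $\sigma^2g\le(r-x)^2-(r-\xi)_+^2$. Letting $x$ increase to its upper limit proves (8).

*Sufficiency.* Let $(\omega,g)\in\mathcal S$ and $F\in\mathcal F(\omega)$, and work on $\mathcal E$. By (8) for identical targets, every target satisfies
$$r-\sigma b^{1/2}\ge(1+g)^{1/2}\ge1.\tag{A4}$$
Thus $H(L)\le sW_\omega(L)\le1$. Also $m\bar\Phi(L)\le1$, so $|\nu(L,x]-H(x)|\le1$ for $x>L$. By Lemma 1, $U(x)\sim H(x)$ uniformly wherever either is at least $K$. By (A1), the target $(\omega,g)$ is retained, so $\hat t\ge(1+g)^{1/2}L$.

Choose $y$ with $H(y)=2K$, and let $(\omega',g')$ be any retained target. Then $s/3\le s'\le3s$, where $s'=m^{1-\beta'}$, and
$$H(x_1)/H(x_2)\le3W_{\omega'}(x_1)/W_{\omega'}(x_2)\qquad(y\le x_1\le x_2\le\infty).\tag{A5}$$
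Taking $x_1=y$ and $x_2=\infty$ gives $W_{\omega'}(y)\ge1/s'$. By (A4) for the retained target, $y\ge(1+g')^{1/2}L$.

Split $[y/L,\infty)$ into at most three intervals, on each of which one term in the maximum in (7) dominates. Apply (A1) or (A5) on each, as appropriate, and multiply. This gives $2K/s\le27m^{-\Lambda(y/L)}$, so $\Lambda(y/L)\le b$ and $y\ge\xi L$. By (A1),
$$H\{(1+g')^{1/2}L\}\le2K\,\frac{W_\omega\{(1+g')^{1/2}L\}}{W_\omega(y)}\le2Km^{-Q}.$$
The function $Q-g$ is continuous on the compact set $\mathcal S\times\mathcal S$ and nonnegative where $\beta=\beta'$. Since $|\beta-\beta'|\le\log3/\log m$, we have $Q\ge g-o(1)$ uniformly. Hence $H(\hat t)\le m^{-g+o(1)}$, and (A3) proves (6). □

*Proof of Proposition 2.* As in the preceding proof, $|\nu(L,x]-s\Phi_\omega(x)|\le1$. On $\mathcal E$, both $|\hat s/s-1|$ and $\sup_{x>L}|U(x)/\hat s-\Phi_\omega(x)|$ are therefore $O\{(K/s)^{1/2}\}$. So are $\hat\mu-\mu$ and $\hat\sigma-\sigma$. The coefficients in (4) are smooth in $\omega$, so $t(\hat\omega)-t(\omega)=o(1/L)$. Apply (A2) and (A3). □

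For fixed $\beta$ and $\sigma$, regard $\gamma$, $a$ and $u$ as functions of $r>\beta^{1/2}$, and denote derivatives by a dot. By (3), $r$ is increasing and strictly concave in $\gamma$, so $\gamma$ is increasing and strictly convex in $r$. Moreover,
$$\dot a=u/(u+\sigma a)\in(0,1),\qquad\dot\gamma=2u(1-\dot a)/\sigma.$$
By (9), $r-T\ge\sigma\gamma(r)^{1/2}$ whenever $\gamma(r)\ge0$.

**Lemma 3.** *Let $r_0<r'\le r^*$, $\xi=r'-\sigma b^{1/2}$ and $\ell(r)=[\{r-a(r')\}^2-(r-\xi)^2]/\sigma^2$. Then $\ell>\gamma$ on $[\xi,r')$, and $u(r')\dot a(r')<b^{1/2}$.*

*Proof.* The function $\ell$ is the tangent line at $\xi>1$ to the parabola $p(r)=\{r-a(r')\}^2/\sigma^2$, and $\ell(r')=\gamma(r')$. Since $a(r')\le T$, we have $p\ge\gamma$ everywhere, so $\ell(\xi)\ge\gamma(\xi)$. Equality would make $\ell$ tangent to $\gamma$ at $\xi$, which contradicts strict convexity because $\ell(r')=\gamma(r')$.

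Thus the concave function $\ell-\gamma$ is positive at $\xi$ and zero at $r'$. It is positive in between and has negative derivative at $r'$. The last statement is $2(u-b^{1/2})/\sigma<2u(1-\dot a)/\sigma$ at $r'$, which is the second claim. □

*Proof of Theorem 2*(a). The claim for $\tau\ge\tau^*$ follows from the first claim, because the classes are nested. Let $t=t(\omega)$. By (A2) and (A3), it suffices to prove that, uniformly on $\mathcal E$,
$$\hat t\ge t-o(1/L),\qquad H(\hat t)\le\{1+o(1)\}s\Phi_\omega(t).\tag{A6}$$
Consider any sequence of parameters converging in the stated region, of distributions $F\in\mathcal F(\omega)$, and of outcomes in $\mathcal E$. We may pass to subsequences. Where only a limiting exponent matters, we identify the parameters with their limits.

*Step 1: the point $\hat y$ and the estimate $\hat s$.* Let $J(y)=H(y)-H(y-1)$. The null scores contribute at most $k(y)/K$ to $\nu(y-1,y]$. Also $\mu<r^*L<(1+\sigma)^2L$. Lemma 1 and continuity therefore give
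$$J(y)\le\{1+o(1)\}k(y)\quad(y\le\hat y),\qquad J(\hat y)\sim k(\hat y)\quad\text{if }\hat y<\mu.$$
By (A1), $H(y)=O\{J(y)\}$ for $y\le\mu$, and $H(y)\sim J(y)$ if $\mu-y\to\infty$. Put $y_0=\min(\hat y,\mu)$. Covering $(y_0,\hat y]$ by $O(L)$ unit intervals, and using the fact that $k$ decreases, we obtain
$$H(y_0)=O\{k(y_0)\},\qquad H(\hat y)=O\{Lk(y_0)\}.\tag{A7}$$

The ratio $s\Phi_\omega/k$ is increasing, and is $O(1/K)$ at $t$ by (A2). If $\hat y<\mu$, it is at least $1-o(1)$ at $\hat y$. In all cases, therefore, $y_0>t$ and $k(y_0)\le m^{(-\gamma)_++o(1)}$. Since $(-\gamma)_+<b$, both $H(\hat y)$ and $m\bar\Phi(\hat y)$ are $o(s)$. Hence $\hat s\sim s$ and $\hat\beta-\beta=o(L^{-2})$.

*Step 2: false discoveries.* Let $\hat z=(\hat\mu-\hat y)/\sigma$ and $z=(\mu-\hat y)/\sigma$. Since $\bar\Phi(\hat z)=k(\hat y)/\hat s$, Step 1 shows that $\hat z/L$ is bounded away from zero and infinity. If $\hat y\ge\mu$, then $\hat\mu>\mu$. Otherwise $\bar\Phi(\hat z)\le\{1+o(1)\}\bar\Phi(z)$, and $h(x)\ge x$ gives $\hat z\ge z-o(1/L)$. In both cases,
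$$\hat\mu\ge\mu-o(1/L).\tag{A8}$$
In particular, $\hat\omega$ stays in a compact subset of $\{\tau>\beta\}$.

Replacing $\hat\beta$ by $\beta$ changes $t(\hat\omega)$ by $o(1/L)$, and $\partial t/\partial\mu=\dot a+O(L^{-2})$. Thus $t(\hat\omega)\ge t-o(1/L)$. By (9), $T$ is locally Lipschitz in $\beta$, so the cap in Algorithm 2 is $TL-L^{1/2}+o(1)$. This exceeds $t$ because $a<T$ in the limit, proving the first part of (A6).

We also have $\hat t\le t(\hat\omega)\le\hat y$. Indeed, the increasing ratio $\hat s\Phi_{\hat\omega}/k$ equals one at $\hat y$ and is $O(1/K)$ at $t(\hat\omega)$.

*Step 3: false non-discoveries when $\hat y\ge\mu$.* If the limiting $\gamma$ is negative, (A7) gives $H(\hat t)\le m^{(1-r^2)_++o(1)}$. This suffices, because $(1-r^2)_+<1-a^2=-\gamma$.

Otherwise the limiting $r$ is at least $r_0>T>1$. Then $H(\mu)=O(K)$, and $r-T\ge\sigma(\gamma_+)^{1/2}$ along the sequence. Thus $\mu-\hat t\ge\sigma(\gamma_+)^{1/2}L+L^{1/2}/2$. By (A1) and $\log K=o(L)$,
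$$H(\hat t)=O\big[Km^{-\gamma}\exp\{-L/(8\sigma^2)\}\big]=o(m^{-\gamma}/L).$$

*Step 4: false non-discoveries when $\hat y<\mu$.* We may assume that $\hat y/L\to y'$, $\hat z/L\to v$ and $\hat\mu/L\to r'$. Then
$$a(r)\le y'\le r\le r',\qquad r'=y'+\sigma v,\qquad v^2=b-(1-y'^2)_+.$$
If $y'\le1$, these equations give $y'=a(r')$ and $v=u(r')$. If $y'>1$, they give $v=b^{1/2}$ and $r'>r_0$.

Suppose first that $r'>r$. If $y'\le1$, then $H(\hat t)=O\{k(\hat y)\}=m^{-\gamma(r')+o(1)}$, which suffices since $\gamma(r')>\gamma(r)$. If $y'>1$, put $r''=\min(r',r^*)$. Then $\hat t/L\to a(r'')$ and $r''-\sigma b^{1/2}\le y'\le r<r''$. By (A1) and (A7),
$$H(\hat t)\le m^{-[\{r-a(r'')\}^2-(r-y')^2]/\sigma^2+o(1)}\le m^{-\ell(r)+o(1)},$$
where $\ell$ is the function of Lemma 3 for $r''$. This suffices because $\ell(r)>\gamma(r)$.

Finally, suppose that $r'=r$, so that $\zeta=\hat\mu-\mu=o(L)$. The cap is inactive, and
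$$\hat t-t=\{\dot a+o(1)\}\zeta+o(1/L),\qquad\hat z-z=\zeta/\sigma.$$
Since $\mu-\hat y\to\infty$, Step 1 gives $H(\hat y)\sim k(\hat y)\sim s\bar\Phi(\hat z)$. As $\hat t\le\hat y<\mu$, the definition of $\mathcal F(\omega)$ gives $H(\hat t)\le H(\hat y)\Phi_\omega(\hat t)/\bar\Phi(z)$. By the mean value theorem and $h(x)\sim x$,
$$\log\frac{H(\hat t)}{s\Phi_\omega(t)}\le\log\frac{\bar\Phi(\hat z)}{\bar\Phi(z)}+\log\frac{\Phi_\omega(\hat t)}{\Phi_\omega(t)}+o(1)=-\{v-u\dot a+o(1)\}\frac{L\zeta}\sigma+o(1).$$
Here $v>u\dot a$: this follows from $\dot a<1$ if $y'\le1$, and from Lemma 3 if $y'>1$. By (A8), $L\zeta\ge-o(1)$, so the right-hand side is at most $o(1)$. This completes the proof of (A6). □

*Proof of Theorem 2*(b). Let $\omega$ and $\omega'$ share $\beta$ and $\sigma$, and let $0<x<r\le r'$. Take
$$G=\Phi_{\omega'},\qquad F=\{1-(2s)^{-1}\}\Phi_{\omega'}+(2s)^{-1}\Phi_\omega\in\mathcal N(\omega),\qquad A=[xL,xL+1].$$
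Lemma 2 shows that every procedure satisfies
$$R(\delta,\Phi_{\omega'})\ge m^{1-x^2+o(1)}\qquad\text{or}\qquad\sup_{F\in\mathcal N(\omega)}R(\delta,F)\ge m^{-(r-x)^2/\sigma^2+o(1)},\tag{A9}$$
where the $o(1)$ terms do not depend on $\delta$.

Let $g_0>0$ minimize (9) for $d=0$, and choose $r$ with $\gamma(r)=g_0$. Then $r=T+\sigma g_0^{1/2}$, and $r_0<r<r^*$ because $(1+g_0)^{1/2}<T$. For $T<x<r$ we have $(r-x)^2/\sigma^2<g_0$, so the hypothesis excludes the second alternative in (A9). The first therefore holds for every $r'\ge r^*$. Let $x$ decrease to $T$. □

*Proof of Theorem 3.* For the lower bound, the ratio is always at least one, so suppose that $0\le d<\Delta$. Then $T_d^2<1+\gamma_1-d$. Let $g_0>0$ minimize (9), and choose $r$ with $\gamma(r)=g_0+d$. Then $r=T_d+\sigma g_0^{1/2}$, and $r_0<r<r_1$ because $1+g_0+d<T_d^2$. Apply (A9) with $r'=r_1$ and
$$T_d<x<\min\{r,(1+\gamma_1-d)^{1/2}\}.$$
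We have $1-x^2>d-\gamma_1$ and $-(r-x)^2/\sigma^2>d-\gamma(r)$. In either alternative the ratio exceeds $m^d$, by Proposition 1. Let $d$ increase to $\Delta$.

For the upper bound, apply Theorem 1 to the targets with $r_0\le r\le r_1$ and $g(r)=\{\gamma(r)-\Delta\}_+$. We must check that $g(r)\le Q$. Fix $r'\in[r_0,r_1]$ and put $c=\{1+g(r')\}^{1/2}$, so that $c\le\min\{a(r'),T_\Delta\}$.

If $r\ge r'$, then $\xi=r-\sigma b^{1/2}$ and $c\le a(r)$, which gives $Q\ge\gamma(r)\ge g(r)$. For $\beta^{1/2}<r\le r'$, the value $\xi=r'-\sigma b^{1/2}\ge c$ does not depend on $r$. When $r\le\xi$,
$$Q=(r-c)_+^2/\sigma^2\ge(r-T_\Delta)_+^2/\sigma^2\ge g(r)$$
by (9). On $[\xi,r']$, $Q$ is linear in $r$, $g$ is convex, and we have shown that $Q\ge g$ at both endpoints. Hence (8) holds for all pairs. Algorithm 1 therefore has risk at most $m^{-g(r)+o(1)}\le m^{\Delta+o(1)}R^*(\omega)$ uniformly. □
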